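\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\Tu}{T_{\mathrm u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Price of Uniform Querying in\\ Finite-Sum Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many gradient queries are needed to minimize an average of $n$ convex quadratic costs over an arbitrary known subset of $\R^d$, within a factor $1+\eps$. We treat both strategic and uniform querying, and the bounds are tight up to logarithms. Strategic querying needs $\tilde\Theta(n+\min\{nd,d/\eps^2\})$ queries, which suffice to approximate the objective everywhere. Uniform querying needs $\tilde\Theta(nd)$. A polynomial gap persists when the users are identically distributed. For users of comparable importance, uniform querying has four regimes, and costs $\tilde\Theta(d\,n^{1/3}\eps^{-4/3})$ when $1\le n\eps^2\le d$. These regimes come from a tight trade-off between the total number of queries and the number put to any one user. The lower bounds hold for all adaptive randomized algorithms.
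\end{abstract}

\section{Introduction}

When gradients must be requested from people, the requests can be far scarcer than computation. Jiang, Wai and Alizadeh \cite{JWA} therefore asked whether choosing the user to query can beat sampling that user uniformly. Under a heterogeneity assumption, they gave selection rules that improve the standard convergence bound for SGD. This leaves two things undecided. One is the size of the advantage when both sides may process their answers in any way. The other is whether heterogeneity is needed for it.

We settle both for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=x^\top A_ix,\quad A_i\succeq0,
\end{equation}
where the compact set $\X\subset\R^d$ is known and the matrices $A_i$ are private. A gradient query to user $i$ at any $y\in\R^d$ reveals $A_iy$. The goal is a point $\hat x\in\X$ with $f(\hat x)\le(1+\eps)\min_\X f$. Since $\X$ need not be convex, this covers sparse and integer least squares (Section~\ref{sec:disc}). The question is:

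\emph{How many queries does the best algorithm for \eqref{eq:problem} need if it chooses the users, and how many if they are drawn uniformly at random?}

Up to logarithmic factors, the answer is as follows. Users are called \emph{balanced} if none has more than twice the average leverage (Assumption~\ref{as:bal}).
\begin{center}
\begin{tabular}{lcc}
\toprule
& strategic querying & uniform querying\\
\midrule
arbitrary users & $n+\min\{nd,\ d/\eps^2\}$ & $nd$\\
balanced users & $\min\{nd,\ d/\eps^2\}$ & $\Tu$\\
\bottomrule
\end{tabular}
\end{center}
Here
\begin{equation}\label{eq:Tu}
\Tu:=\begin{cases}
nd, & n\eps^2\le1,\\
d\,n^{1/3}\eps^{-4/3}, & 1\le n\eps^2\le d,\\
(nd/\eps)^{2/3}, & d\le n\eps^2\le d^2,\\
d^2/\eps^2, & d^2\le n\eps^2.
\end{cases}
\end{equation}
For $n=d$ and small fixed $\eps$, strategic querying costs about $d$. Uniform querying costs $d^{4/3}$ on balanced users and $d^2$ in general. The table rests on three contributions.
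\begin{enumerate}
\item Harmonic Stopping Querying (HSQ) approximates $f$ multiplicatively on all of $\R^d$ with $\tilde O(n+d/\eps^2)$ queries.
\item Chebyshev Probe Querying (CPQ) does the same for balanced users with only $\tilde O(q)$ queries per user. It uses $\tilde O(T_q)$ queries in total whenever $T_q\le nq$, where
\begin{equation}\label{eq:Tq}
T_q:=\frac d{\eps^2}\max\Big\{\sqrt{d/q},\ d/q^2\Big\},\qquad 1\le q\le d.
\end{equation}
\item Our main technical result shows that $T_q$ is optimal for every $q$. The hard users are i.i.d.\ given a common parameter. Uniform querying therefore loses a polynomial factor even when no user is more informative than another.
\end{enumerate}

\noindent\textbf{Related Work:} Three lines of research are close to this one.

\emph{Choosing users in finite sums.} Importance sampling \cite{NSW}, the rules of \cite{JWA}, and the search for exceptional components in \cite{Dorn} all exploit differences between users. For equally smooth convex users on a convex domain of unrestricted dimension, uniform sampling is already nearly optimal \cite{WS}. We fix the dimension and allow any feasible set.

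\emph{Sparsifying sums of matrices.} A sum of positive semidefinite matrices is approximated by $\tilde O(d/\eps^2)$ reweighted summands \cite{SS,CHS}, which can be sampled by leverage scores (see also \cite{ABH}). Reading one black-box summand costs $d$ queries. This route gives $\tilde O(\min\{nd,\,n+d^2/\eps^2\})$, the best earlier bound for \eqref{eq:problem} that we know. HSQ removes a factor $d$ from the last term by reading users only in part. We borrow Nystr\"om approximation \cite{HMT}, unbiased random truncation \cite{RG}, successive refinement of a preconditioner \cite{KLMMS}, and deflation followed by random probes \cite{Hutch}.

\emph{Lower bounds for matrix--vector products.} Bounds for a single matrix appear in \cite{BHSW,SER,Chewi,DEM}. The closest is \cite{SER}, which uses planted spikes and bounds the cost of finding several leading eigenvectors. We also plant a spike. In addition, we need a direct-sum bound for a power-law spectrum that stays valid for a number of products linear in $d$. Its proof combines Gaussian conditioning, as used in \cite{BM}, with an inequality for polynomials.

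\medskip
\noindent\textbf{Paper Overview:} Sections~\ref{sec:hsq} and~\ref{sec:cpq} present HSQ and CPQ. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Section~\ref{sec:disc} discusses the scope of the results. The longer proofs are in the appendix.

\subsection{Basic Notations}
We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in algorithm parameters are taken large enough. Let $A:=\frac1n\sum_iA_i$. With $\kappa$ as below, put $\ell:=\log(2nd\kappa/\eps)$ and $\ell_0:=\log(2nd)$. Tildes hide powers of $\ell$. A GOE matrix is a random symmetric $d\times d$ matrix with density proportional to $\exp(-d\norm G_F^2/4)$.

\section{The HSQ Algorithm}\label{sec:hsq}

A \emph{strategic} algorithm chooses each user and query point from the previous answers and its own randomness. A \emph{uniform} algorithm receives an independent uniform index at each step and then chooses the query point. Computation is free, and budgets bound the number of queries on every run. Unless stated otherwise, the required success probability is $2/3$. Throughout, $0<\eps\le1/300$.

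\begin{assumption}\label{as:cond}
Numbers $\mu,L>0$ with $\mu I\preceq A\preceq LI$ are known, and $\kappa:=L/\mu\ge2$.
\end{assumption}

\begin{assumption}[Balanced users]\label{as:bal}
For every $i$, $\tr(A^{-1}A_i)\le2d$.
\end{assumption}

The leverages $\tr(A^{-1}A_i)$ always have average $d$. Assumption~\ref{as:bal} is imposed only where stated.

Both algorithms work in \emph{stages}. A stage receives a matrix $P\succeq A$ and sets
\[
B_i:=P^{-1/2}A_iP^{-1/2},\qquad B:=\frac1n\sum_iB_i\preceq I.
\]
One query gives one product with $B_i$. The stage \emph{succeeds} if it returns a symmetric $\hat B$ with $\norm{\hat B-B}\le\eps/9$.

\begin{lemma}\label{lem:stages}
At most $2\ell$ successful stages yield a matrix $\hat A$ with
\begin{equation}\label{eq:spectral}
(1-\eps/3)A\preceq\hat A\preceq(1+\eps/3)A.
\end{equation}
For every $\X$, a minimizer of $x^\top\hat Ax$ over $\X$ then solves \eqref{eq:problem} within a factor $1+\eps$.
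\end{lemma}

\begin{proof}
Suppose $A\preceq P\preceq2A+\lambda I$, as holds for $P=LI$ and $\lambda=L$. Let $\hat A=P^{1/2}\hat BP^{1/2}$ and $P^+=\hat A+P/4$. Then
\[
A\preceq P^+\preceq A+P/2\preceq2A+(\lambda/2)I.
\]
After $\lceil\log_2\kappa\rceil$ stages we have $P\preceq3A$, and one more stage gives \eqref{eq:spectral}. Finally, $(1+\eps/3)/(1-\eps/3)\le1+\eps$.
\end{proof}

To read a user in part, take independent $g_{i,j}\sim N(0,I)$, put $R_{i,0}=B_i$, and define
\begin{equation}\label{eq:nys}
u_{i,j}=\frac{R_{i,j-1}g_{i,j}}{(g_{i,j}^\top R_{i,j-1}g_{i,j})^{1/2}},\qquad
R_{i,j}=R_{i,j-1}-u_{i,j}u_{i,j}^\top,
\end{equation}
with $0/0=0$. Each step costs one query and preserves positive semidefiniteness. It almost surely lowers the rank of a nonzero remainder, so $B_i=\sum_{j\le d}u_{i,j}u_{i,j}^\top$.

The remainder after $j$ steps has norm at most about $\tr(B_i)/j$. This suggests performing step $j$ with probability proportional to $1/j$.

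\begin{algorithm2e}[H]
\caption{One stage of HSQ}
\DontPrintSemicolon\LinesNumbered
\For{$i=1,\dots,n$}{
Under Assumption~\ref{as:bal}, set $\tau_i=2d$. Otherwise let $\tau_i$ be twice the average of $g^\top B_ig$ over $\lceil C\ell\rceil$ independent $g\sim N(0,I)$\;
Set $c_i=C\ell^3\tau_i/(n\eps^2)$\;
Draw $\xi_i$ uniformly from $(0,1)$ and set $K_i=\min\{d,\lfloor c_i/\xi_i\rfloor\}$\;
Compute $u_{i,1},\dots,u_{i,K_i}$ by \eqref{eq:nys}\;}
\KwOut{$\hat B=\frac1n\sum_i\sum_{j\le K_i}\max\{1,j/c_i\}\,u_{i,j}u_{i,j}^\top$}
\end{algorithm2e}

\subsection{Analysis for HSQ}

\begin{theorem}[HSQ Algorithm]\label{thm:hsq}
Under Assumption~\ref{as:cond}, HSQ achieves \eqref{eq:spectral} with $\tilde O(n+d/\eps^2)$ queries. If Assumption~\ref{as:bal} also holds, it uses $\tilde O(d/\eps^2)$ queries.
\end{theorem}

Reading every matrix costs $nd$ strategic queries, or $\tilde O(nd)$ uniform ones. Together with Theorem~\ref{thm:hsq}, this gives three of the four upper bounds in the table.

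\begin{remark}
For balanced users, the depths $K_i$ do not depend on the instance. HSQ then differs from uniform querying in being deliberately uneven: a few users answer many queries.
\end{remark}

\section{The CPQ Algorithm}\label{sec:cpq}

Suppose now that a user will answer only about $q$ queries. This may reflect a privacy budget. It is also what uniform querying imposes, with $q\approx T/n$ for a total budget $T$.

After about $q$ steps of \eqref{eq:nys}, a balanced user has a remainder $R$ with $\norm R\le\Lambda:=Cd/q$. The estimate $Rgg^\top$ of $R$ has large variance. The estimate $R^{1/2}gg^\top R^{1/2}$ is better, but cannot be queried. The next identity gives an unbiased substitute.

\begin{lemma}\label{lem:cheb}
For every even $t\ge2$ there are real polynomials $\phi,p_1,p_2$ of degree at most $t$ such that
\[
x=p_1(x)^2+p_2(x)^2+\phi(x),\qquad 0\le\phi(x)\le\min\{x,\Lambda/t^2\}\ \text{ on }[0,\Lambda].
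\]
\end{lemma}

\begin{proof}
Let $\mathcal T_t$ be the Chebyshev polynomial and put $\phi(x)=\frac{\Lambda}{2t^2}\big(1-\mathcal T_t(1-2x/\Lambda)\big)$. Then $0\le\phi\le\Lambda/t^2$ on $[0,\Lambda]$. Moreover, $\mathcal T_t(y)\ge1+t^2(y-1)$ for all real $y$. This follows from convexity for $y\ge1$, from $|\mathcal T_t'|\le t^2$ for $|y|\le1$, and from $\mathcal T_t\ge1$ for $y\le-1$. Hence $x-\phi(x)$ is nonnegative on $\R$, and is a sum of two squares.
\end{proof}

A \emph{probe} of $R$ draws $g\sim N(0,I)$ and returns
\begin{equation}\label{eq:probe}
Y=\sum_{a=1}^2p_a(R)gg^\top p_a(R)+\tfrac12\big(\phi(R)gg^\top+gg^\top\phi(R)\big).
\end{equation}
It costs $t$ queries and has mean $R$. CPQ uses the parameters
\[
k=\min\{d,q+\lceil C\ell\rceil\},\quad
t=2\big\lceil\min\{q,\sqrt{d/q}\}\big\rceil,\quad
m=\Big\lceil\frac{C\ell^5q}t\Big\rceil,\quad
p=\min\Big\{1,\frac{C\ell^2T_q}{nq}\Big\}.
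\]

\begin{algorithm2e}[H]
\caption{One stage of CPQ}
\DontPrintSemicolon\LinesNumbered
Run HSQ with each $K_i$ replaced by $\min\{K_i,k\}$, and call its output $\hat B_0$\;
Select each user independently with probability $p$\;
\For{each selected user $i$}{
Continue \eqref{eq:nys} up to step $k$\;
Let $\bar Y_i$ be the average of $m$ independent probes of $R_{i,k}$\;}
\KwOut{$\hat B=\hat B_0+\frac1{np}\sum_{i\text{ selected}}\bar Y_i$}
\end{algorithm2e}

\subsection{Analysis for CPQ}

\begin{theorem}[CPQ Algorithm]\label{thm:cpq}
Let Assumptions~\ref{as:cond} and~\ref{as:bal} hold.
\begin{enumerate}
\item[(a)] If $q\in\{1,\dots,d\}$ and $T_q\le nq$, then CPQ achieves \eqref{eq:spectral} with $\tilde O(T_q)$ queries in total and $\tilde O(q)$ queries per user.
\item[(b)] A uniform algorithm achieves \eqref{eq:spectral} with $\tilde O(\Tu)$ queries.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

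The algorithms above solve \eqref{eq:problem} for all feasible sets at once. We now show that one feasible set, known in advance, is already as hard.

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge C\log(2n)$. There is a finite set $\X$ of unit vectors in $\R^d$ with the following property. Suppose a strategic algorithm with budget $T$ solves \eqref{eq:problem} within a factor $1+\eps$, with probability at least $1/2$, on every instance satisfying Assumptions~\ref{as:cond} and~\ref{as:bal} with $\kappa=2$. Then:
\begin{enumerate}
\item[(a)] $T\ge c\min\{nd,\ d/\eps^2\}$.
\item[(b)] If $n\eps^2\ge1$ and no user is ever queried more than $q\le d$ times, then $T\ge c\,T_q/\ell_0^4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:table}
For $d\ge C\log(2n)$, all four entries of the table are tight up to powers of $\ell$.
\end{corollary}

For part (b), we hide a common signal under independent noise whose $j$th eigenvalue is about $d/(k+j)$, with $k\approx q$. The signal is visible only along directions that the noise almost annihilates. The next proposition limits how many such directions any method can find.

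\begin{proposition}[Direct-sum bound]\label{prop:sum}
Let $d\ge C\log(2n)$ and $10q\le k<d$. Let $M=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_d)$ with $\lambda_j=d/(j\ell_0)$. Let $X\in\R^{d\times(d-k)}$ have independent $N(0,1/d)$ entries, and let $G$ be an independent GOE matrix. Suppose orthonormal vectors $y_1,\dots,y_q$ are chosen one at a time, each from the products of $XMX^\top+G$ with the earlier ones. Put $Z_t=MX^\top[y_1,\dots,y_t]$. With probability at least $1-1/(100n)$, for all $t\le q$,
\[
\tr\big((I+Z_t^\top Z_t)^{-1}\big)\le C\min\{a_t,a_t^2\},\qquad a_t:=t\,\ell_0^2\sqrt{k/d}.
\]
\end{proposition}

Thus each such direction costs about $\sqrt{d/k}$ products, even when many are sought together.

\section{Conclusion}\label{sec:concl}

For problem \eqref{eq:problem}, the advantage of strategic querying has two sources. A strategy can concentrate on important users, which requires heterogeneity. It can also question a few users in depth, which does not. On balanced users the second source alone is worth a factor of about $(n\eps^2)^{1/3}$ for $1\le n\eps^2\le d$, and the factor grows to $d$ for very large populations. It remains open whether identically distributed users can exhibit a similar gap in unconstrained convex minimization.

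\section{Supplementary Discussion}\label{sec:disc}

\subsection{Least Squares and Hessians}
A cost $\norm{D_ix-b_i}^2$ is a positive semidefinite form in $(x,1)$. Once its value and gradient at $0$ are known, one gradient gives one product with that form. Theorem~\ref{thm:hsq} therefore covers least squares under arbitrary constraints, with Assumption~\ref{as:cond} imposed on the augmented matrix. Also, the $A_i$ may be the Hessians of arbitrary twice differentiable convex users at a fixed point. The table then gives the number of Hessian--vector products needed to approximate the average Hessian as in \eqref{eq:spectral}.

\subsection{Limitations}
The set in Theorem~\ref{thm:lower} is nonconvex and exponentially large, and we claim no lower bound for convex feasible sets. Building $\hat A$ takes polynomially many arithmetic operations, but minimizing over $\X$ may be expensive. Our algorithms are not restricted to the SGD update studied in \cite{JWA}. We have not optimized the logarithmic factors.

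\appendix
\section{Proof of Main Results}

For the upper bounds, it suffices to show that a stage with $P\succeq A$ fails with probability at most $1/(20\ell)$ and has the stated expected cost. We then apply Lemma~\ref{lem:stages}, and abort if the total cost exceeds ten times the resulting bound.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:hsq}}
\begin{proof}
Under Assumption~\ref{as:bal}, $\tr B_i\le\tr(A^{-1}A_i)\le\tau_i$. Otherwise $\E\tau_i=2\tr B_i$, and the lower tail bound for weighted $\chi^2$ sums gives $\tau_i\ge\tr B_i$ for all $i$, except with probability $e^{-10\ell}$. In both cases $\E\sum_i\tau_i\le2nd$. Given $\tau_i$, we have $\Pb(K_i\ge j)=\min\{1,c_i/j\}$ for $j\le d$. Hence
\[
\E\sum_iK_i\le\log(ed)\,\E\sum_ic_i\le C\ell^4d/\eps^2.
\]
Estimating the traces, when needed, adds $Cn\ell$ queries.

For the error, regard all $g_{i,j}$ as drawn in advance. Apply Lemma~\ref{lem:hmt} for $j\ge C\ell$, and use $\norm{R_{i,j}}\le\tr B_i$ for smaller $j$. Except with probability $e^{-10\ell}$, every $i$ satisfies
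\[
\sum_{j=1}^dj\,u_{i,j}u_{i,j}^\top=\sum_{j=0}^{d-1}R_{i,j}\preceq C\ell\tr(B_i)\,I.
\]
Condition on vectors $g_{i,j}$ and estimates $\tau_i$ with these properties. The output has mean $B$, and its terms with $j\le c_i$ are deterministic. The remaining terms form the independent matrices
\[
Y_i=\frac1{nc_i}\sum_{c_i<j\le K_i}j\,u_{i,j}u_{i,j}^\top.
\]
They satisfy $\sum_i\E Y_i\preceq I$ and $0\preceq Y_i\preceq\frac{C\ell\tr B_i}{nc_i}I\preceq c\eps^2\ell^{-2}I$. Lemma~\ref{lem:tropp} gives $\norm{\hat B-B}\le\eps/40$, except with probability $1/(100\ell)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:cpq}}
\begin{proof}
(a) Write $R_i=R_{i,k}$. The preceding proof, with the sums cut at $k$, shows that $\hat B_0$ is within $\eps/40$ of $\frac1n\sum_i(B_i-R_i)$, with the same failure bound. By Lemma~\ref{lem:hmt}, $\norm{R_i}\le\Lambda$ for all $i$, except with probability $e^{-10\ell}$.

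If $p<1$, then $\Lambda/(np)\le c\eps^2/\ell^2$, because $T_q\ge d/\eps^2$. By Lemma~\ref{lem:tropp}, $\frac1{np}\sum_{i\text{ selected}}R_i$ is within $\eps/40$ of $\frac1n\sum_iR_i$, except with probability $1/(100\ell)$. Also $np\ge C\ell^2$, so the number $n'$ of selected users lies in $[np/2,2np]$, except with probability $e^{-10\ell}$. Both conclusions are trivial if $p=1$. Given them, the selected $R_i$ have average at most $4I$.

Put $\omega=\Lambda/t^2$. Consider a probe $Y$ of $R=R_i$, and let $\Phi=\phi(R)$. We have $\tr R\le2d$, $p_a(R)^2\preceq R$ and $\Phi^2\preceq\omega R$. For $v\sim N(0,\Sigma)$ and $F=\Phi gg^\top$, the Gaussian fourth moments give
\[
\E(vv^\top)^2\preceq3\tr(\Sigma)\Sigma,\qquad
\E FF^\top=(d+2)\Phi^2,\qquad
\E F^\top F=\tr(\Phi^2)I+2\Phi^2.
\]
Since $(F+F^\top)^2\preceq2FF^\top+2F^\top F$, it follows that
\begin{equation}\label{eq:var}
\E Y^2\preceq Cd(1+\omega)(R+I).
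\end{equation}
Moreover,
\[
\norm Y\le g^\top Rg+\norm{\Phi g}\norm g\le g^\top\big(R+\sqrt\omega(R+I)\big)g,
\]
which is subexponential at scale $Cd\sqrt{1+\omega}$. By Lemma~\ref{lem:tropp}, the average of all $N=n'm\ge d$ probes has mean square error in operator norm at most
\begin{equation}\label{eq:mse}
\frac{C\ell d(1+\omega)}N+\frac{C\ell^4d^2(1+\omega)}{N^2}\le\frac{C\ell^4d(1+\omega)}N.
\end{equation}
Here we used $\log N\le C\ell$.

Our parameters give $t(1+\omega)\le C\max\{\sqrt{d/q},d/q^2\}$ and $n'\ge T_q/(2q)$. Thus $N$ exceeds $\ell^5d(1+\omega)/\eps^2$ by a constant factor as large as we wish. The average of the probes is then within $\eps/40$ of its mean, except with probability $1/(100\ell)$. It enters $\hat B$ with weight $n'/(np)\le2$, so the total error is at most $\eps/10$.

Each user answers at most $k+mt=\tilde O(q)$ queries. The expected total is $\tilde O(d/\eps^2+npq)=\tilde O(T_q)$.

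(b) With probability $1-e^{-10\ell}$, a block of $Cn(s+\ell)$ uniform draws contains every user at least $s$ times. If $n\eps^2\le1$, take $s=d$ and read all the matrices.

If $1\le n\eps^2\le d^2$, take
\[
q=\lceil\Tu/n\rceil=\Big\lceil\max\big\{d(n\eps^2)^{-2/3},\ (d^2/(n\eps^2))^{1/3}\big\}\Big\rceil.
\]
Then $q\le d$ and $T_q\le nq\le2\Tu$. Within a stage of CPQ, the queries to a user do not depend on the answers of other users. They can therefore be made in the order of arrival, using one block with $s=k+mt$ per stage.

If $n\eps^2\ge d^2$, let each arriving user contribute $\frac12(B_igg^\top+gg^\top B_i)$. These matrices are i.i.d.\ with mean $B$. The calculation \eqref{eq:var}--\eqref{eq:mse} applies with $\Phi=R=B_i$ and $\omega=2d$. Hence $C\ell^5d^2/\eps^2$ draws per stage suffice.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:sum}}

We first show that a polynomial equal to $1$ at the origin cannot be too small, in weighted geometric mean, on the spectrum of $M$.

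\begin{lemma}\label{lem:poly}
Let $4t\le k<J\le d$ and $\alpha_j=\sqrt{k/j}$. Let $D$ be a polynomial of degree at most $2t$ with $D(0)=1$. There is a set $\mathcal J\subseteq\{k+1,\dots,J\}$, omitting at most $4t$ indices, such that
\[
\sum_{j\in\mathcal J}\alpha_j\log|D(\lambda_j)|\ge-Ctk\log d.
\]
\end{lemma}

\begin{proof}
Since $\lambda_j$ is proportional to $1/j$, we can write $D(\lambda_j)=\prod_l(1-\zeta_l/j)$ with at most $2t$ nonzero complex numbers $\zeta_l$. Omit every $j$ at distance less than $1$ from some $|\zeta_l|$. We have $|1-\zeta_l/j|\ge\big|1-|\zeta_l|/j\big|$. So it suffices to prove, for each $z=|\zeta_l|$, that
\[
\sum_{j\in\mathcal J}\alpha_j\log|1-z/j|\ge-Ck\log d.
\]
If $z\ge2J$, every term is nonnegative. Suppose $z<2J$. The substitution $u=zv^2$ gives
\[
\int_0^\infty u^{-1/2}\log|1-z/u|\,du=2\sqrt z\int_0^\infty\log|1-v^{-2}|\,dv=0,
\]
because the antiderivative $(v-1)\log|v-1|+(v+1)\log(v+1)-2v\log v$ vanishes at both ends. The first integrand is nonpositive for $u\ge J$, so its integral over $[0,J]$ is nonnegative. Furthermore,
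\[
\int_0^k\sqrt{k/u}\,\log|1-z/u|\,du\le\int_0^k\sqrt{k/u}\,\log(3d/u)\,du\le Ck\log d.
\]
Hence $\psi(u):=\log\max\{|1-z/u|,1/d\}$ satisfies $\int_k^J\sqrt{k/u}\,\psi(u)\,du\ge-Ck\log d$.

On $[k,J]$, the function $\psi$ has at most two monotone pieces and $|\psi|\le\log(2d)$. Thus $\sqrt{k/u}\,\psi(u)$ has total variation at most $C\log d$, and the last integral differs from $\sum_{k<j\le J}\alpha_j\psi(j)$ by at most $C\log d$. Removing up to $4t\le k$ terms changes this sum by at most $k\log(2d)$. Finally, $\psi(j)=\log|1-z/j|$ for $j\in\mathcal J$.
\end{proof}

We can now prove the proposition.

\begin{proof}
Put $Q_t=[y_1,\dots,y_t]$, $W_t=X^\top Q_t$ and $Y_t=XZ_t+GQ_t$, so that $Z_t=MW_t$. Let $\mathcal E$ be the event $\norm X,\norm G\le3$. It has probability at least $1-Ce^{-cd}$. On $\mathcal E$, for every $t$,
\begin{equation}\label{eq:bounded}
\norm{W_t}\le3,\qquad\norm{Z_t}\le3d,\qquad\norm{Y_t}\le12d.
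\end{equation}

\emph{Step 1: removing adaptivity.} At each query $y$, reveal first $w=X^\top y$ and then $X(Mw)+Gy$. Each of these is a linear measurement of the Gaussian pair $(X,G)$, chosen from earlier observations. The conditional law of $(X,G)$ is therefore the prior conditioned on the observed linear equations, with their coefficients held fixed.

Condition on $(W_s,Y_s)$, and let $y=y_{s+1}$ and $w=X^\top y$. Use an orthonormal basis extending $y_1,\dots,y_{s+1}$. The only observed equation that involves $w$ is
\[
Y_s^\top y=Z_s^\top w+Q_s^\top Gy.
\]
The vector $Q_s^\top Gy$ has prior law $N(0,I/d)$ and occurs in no other equation. Hence the conditional law of $w$ is
\[
N\big(Z_sv,\ d^{-1}(I+Z_sZ_s^\top)^{-1}\big),\qquad v=(I+Z_s^\top Z_s)^{-1}Y_s^\top y.
\]
Let $\mathsf g$ be the density of $N(0,I_{d-k}/d)$. The conditional density of $w$ is at most $\det(I+Z_s^\top Z_s)^{1/2}\,\mathsf g(w-Z_sv)$.

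Suppose \eqref{eq:bounded} holds at time $s$ and $\norm w\le3$. Then the determinant factor is at most $d^{Cs}$, and $\norm v\le12d$, and $\norm{w-Z_sv}\le40d^2$. Fix a $d^{-6}$-net $\mathcal N_s$ of the ball of radius $12d$ in $\R^s$, of size at most $d^{Cs}$. Rounding $v$ to the net changes $\log\mathsf g(w-Z_sv)$ by at most $Cd^{-2}$. So the conditional density is at most
\[
d^{Cs}\sum_{\bar v\in\mathcal N_s}\mathsf g(w-MW_s\bar v).
\]
This bound involves neither $Y_s$ nor the algorithm. Integrating it successively for $s=t-1,\dots,0$ gives, for every measurable set $\mathcal B$,
\begin{equation}\label{eq:dom}
\Pb(W_t\in\mathcal B,\ \mathcal E)\le d^{Ct^2}\sup_N\Pb(W^N\in\mathcal B).
\end{equation}
Here $N$ ranges over fixed strictly upper triangular $t\times t$ matrices. The matrix $W^N$ solves $W^N=\Xi+MW^NN$, where $\Xi$ has independent $N(0,1/d)$ entries.

\emph{Step 2: a fixed recursion.} Let $1\le r\le t$ and $J=\lceil k(C_1t\ell_0/r)^2\rceil$, with $C_1$ a large constant. Suppose $J\le d$, and define $\sigma>0$ by $\sigma^2=d/(50J\ell_0^2)$. Fix $N$ and a $t\times r$ matrix $V$ with orthonormal columns.

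Row $j$ of $W^N$ equals $\Xi_j(I-\lambda_jN)^{-1}$. The rows of $\sqrt d\,W^NV$ are therefore independent centered Gaussians with covariances $\Gamma(\lambda_j)$, where
\[
\Gamma(x)=V^\top(I-xN)^{-\top}(I-xN)^{-1}V.
\]
Let $D(x)=\det\Gamma(x)$, so $D(0)=1$. By Cauchy--Binet, $D$ is a quadratic form with constant coefficients in the $r\times r$ minors of $(I-xN)^{-1}$. Since $\det(I-xN)=1$, Jacobi's identity says that each of these is, up to sign, a $(t-r)\times(t-r)$ minor of $I-xN$. Thus $\deg D\le2t$ for every $r$. This is the source of the direct-sum property. Let $\mathcal J$ be given by Lemma~\ref{lem:poly}.

For $0<\alpha\le1$, the weighted AM--GM inequality gives $1+x\ge(x/\alpha)^\alpha$. Set $\theta=e\alpha_J/\lambda_J^2$. For $j\le J$ we have $\theta\lambda_j^2/\alpha_j=e(J/j)^{3/2}\ge e$, and hence
\[
\log\det\big(I+\theta\lambda_j^2\Gamma(\lambda_j)\big)\ge\alpha_j\big(r+\log D(\lambda_j)\big).
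\]
Since $J\ge4k$, we also have $\sum_{j\in\mathcal J}\alpha_j\ge\alpha_J(J-2k)\ge\sqrt{kJ}/2$. Apply Markov's inequality to $\exp(-\theta d\norm{MW^NV}_F^2/2)$. This gives
\begin{align*}
\log\Pb\big(\norm{MW^NV}\le2\sigma\big)
&\le2\theta dr\sigma^2-\frac12\sum_{j\in\mathcal J}\log\det\big(I+\theta\lambda_j^2\Gamma(\lambda_j)\big)\\
&\le\Big(\frac{2e}{50}-\frac14\Big)r\sqrt{kJ}+Ctk\log d\\
&\le-(C_1/8-C)\,tk\ell_0.
\end{align*}

\emph{Step 3: the singular values.} Let $\sigma_1\le\dots\le\sigma_t$ be the singular values of $Z_t$. The $t\times r$ matrices with orthonormal columns have a $d^{-3}$-net of size at most $d^{Ct^2}$. If $\mathcal E$ holds and $\sigma_r\le\sigma$, then some $V$ in the net satisfies $\norm{Z_tV}\le\sigma+3d^{-2}\le2\sigma$.

Combine \eqref{eq:dom} with Step~2, and use $t\le k$. For large $C_1$, this event has probability at most $e^{-10\ell_0}$. Take a union bound over $r$ and $t$. With probability at least $1-1/(100n)$, whenever $J\le d$ we have
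\[
\sigma_r^2>\frac d{50J\ell_0^2}\ge\frac{c\,r^2}{a_t^2}.
\]
If instead $J>d$, then $r\le C_1a_t$. In both cases $(1+\sigma_r^2)^{-1}\le\min\{1,Ca_t^2/r^2\}$. Summing over $r$ proves the claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}

Put $\beta=10^{-6}$, and equip the symmetric matrices with the Frobenius inner product. Call a linear operator $\Pi$ on this space \emph{small} if $0\preceq\Pi\preceq\mathrm{Id}$ and $\tr\Pi\le\beta d^2/16$. Write $\Pi[x]=\langle xx^\top,\Pi(xx^\top)\rangle$.

\begin{lemma}\label{lem:code}
For large $d$, there is a set $\X$ of $\lceil e^{\beta d}\rceil$ unit vectors with two properties. Distinct points satisfy $\langle x,x'\rangle^2\le1/4$. For every small $\Pi$, the fraction of $x\in\X$ with $\Pi[x]>\beta$ is at most $2e^{-\beta d/40}$.
\end{lemma}

\begin{proof}
Let $x$ be uniform on the sphere and let $\Pi$ be small. Then
\[
\E\,\Pi[x]=\frac{2\tr\Pi+\langle I,\Pi(I)\rangle}{d(d+2)}\le\frac\beta8+\frac1d\le\frac\beta4.
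\]
The function $\sqrt{\Pi[x]}$ is $2$-Lipschitz, so concentration on the sphere gives $\Pb(\Pi[x]>\beta)\le e^{-\beta d/40}$.

Draw the points of $\X$ independently. The sets $\{x:\Pi[x]>\beta\}$ are positivity sets of a function space of dimension at most $d^4+1$, which bounds their VC dimension. By the VC inequality \cite[Section~8.3]{V}, with probability $3/4$ all their empirical frequencies are within $Cd^2e^{-\beta d/2}$ of their probabilities. The first property fails with probability at most $2|\X|^2e^{-d/8}<1/4$.
\end{proof}

We now prove the theorem for this set $\X$.

\begin{proof}
\emph{Step 1: the instance.} Let $\delta=\max\{10^3/\sqrt n,\ 3\cdot10^5\eps\}$, so that $\delta\le10^3$. Draw $x^*$ uniformly from $\X$. Independently, draw GOE matrices $S_0,G_1,\dots,G_n$ and copies $X_1,\dots,X_n$ of $X$. Set
\[
S=S_0-\tfrac1{10}x^*x^{*\top},\qquad A_i=10^4I+X_iMX_i^\top+G_i+\delta S.
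\]
Given $S$, the users are i.i.d.

For (a), take $M=0$. For (b), take $M$ from Proposition~\ref{prop:sum} with $k=C_2q$, where $C_2$ is a large integer constant. In proving (b) we may use (a). If $k\ge d$, then (b) already follows from (a), so assume $k<d$. In case (b) we have $\delta=3\cdot10^5\eps$, and (a) gives $nq\ge cd/\eps^2$. So $d/(nk\delta^2)$ is as small as we wish once $C_2$ is large.

Let $h=\tr(M)/d\le1$. For a fixed unit vector $x$, the quantity $\frac1n\sum_ix^\top X_iMX_i^\top x$ is a weighted sum of independent $\chi_1^2$ variables, and has mean $h$. In case (b), both the largest weight and the sum of squared weights are at most $1/(nk)$. Bernstein's inequality and a net of the sphere give
\[
\Big\lVert\frac1n\sum_iX_iMX_i^\top-hI\Big\rVert\le C\Big(\sqrt{\frac d{nk}}+\frac d{nk}\Big)\le\frac\delta{320},
\]
except with probability $2e^{-d}$. In case (a) the left side is zero.

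Call the instance \emph{good} if this bound holds, all of $S_0,G_i,X_i$ have norm at most $3$, and
\[
\Big\lVert\frac1n\sum_iG_i\Big\rVert\le\frac3{\sqrt n}\le\frac\delta{320},\qquad\max_{x\in\X}|x^\top S_0x|\le\frac1{160}.
\]
The last condition fails with probability at most $2|\X|e^{-d/102400}$. Since $d\ge C\log(2n)$, the instance is good with probability at least $0.99$.

A good instance has $A_i\succeq6800I$, $\tr A_i\le13600d$ and $A\preceq13600I$. It therefore satisfies both assumptions with $\kappa=2$. It also has $f(x^*)\le10^4+1$, while every other $x\in\X$ satisfies
\[
f(x)-f(x^*)\ge\delta\Big(\frac1{10}\cdot\frac34-\frac4{160}\Big)=\frac\delta{20}>\eps f(x^*).
\]
The algorithm must therefore output $x^*$ with probability at least $0.49$. Extend it arbitrarily to other instances, keeping its query limits. Fix its randomness so that this probability is retained. By Gram--Schmidt, we may assume that the queries to each user are orthonormal.

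\emph{Step 2: what the queries reveal about $S$.} With each query $y$ to user $i$, also reveal $X_i^\top y$, before the answer. As in the proof of Proposition~\ref{prop:sum}, the run becomes a sequence of adaptively chosen linear measurements of the Gaussian vector $(S,(G_i,X_i)_i)$. Let $\Pb_x$ be its law when $x^*=x$, and let $\Pb_0$ be its law when $S=S_0$. Under any of these laws, the conditional covariance of $S$ is $\frac2d(\mathrm{Id}-\Pi)$. The operator $\Pi$ is determined by the measurements chosen, increases with time, and satisfies $0\preceq\Pi\preceq\mathrm{Id}$.

At the end of the run, let $Q_i$ contain the $q_i$ queries to user $i$, and let $\bar Q_i$ complete them to an orthonormal basis. Put $Z^{(i)}=MX_i^\top Q_i$ and $\Sigma_i=I+Z^{(i)\top}Z^{(i)}$. The observations of user $i$ are equivalent to
\[
X_i^\top Q_i,\qquad Q_i^\top(G_i+\delta S)Q_i,\qquad \bar Q_i^\top\big(X_iZ^{(i)}+G_iQ_i\big)+\delta\,\bar Q_i^\top SQ_i.
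\]
With the coefficients held fixed, these three blocks involve independent parts of $(X_i,G_i)$. The noise in the third block has independent $N(0,\Sigma_i/d)$ rows. Hence $\mathrm{Id}-\Pi=(\mathrm{Id}+\mathcal I)^{-1}$, where
\[
\langle E,\mathcal I(E)\rangle=\delta^2\sum_i\Big(\norm{Q_i^\top EQ_i}_F^2+2\norm{\bar Q_i^\top EQ_i\Sigma_i^{-1/2}}_F^2\Big).
\]
It follows that
\begin{equation}\label{eq:trace}
\tr\Pi\le\tr\mathcal I=\delta^2\sum_i\Big(\frac{q_i(q_i+1)}2+(d-q_i)\tr\Sigma_i^{-1}\Big).
\end{equation}

In case (a), the right side is at most $\delta^2dT$.

In case (b), condition on everything except $(X_i,G_i)$. The queries to user $i$ are then determined by that user's earlier answers. Proposition~\ref{prop:sum} applies after padding them to $q$ queries. With probability at least $0.99$, it gives
\[
\tr\Sigma_i^{-1}\le Cq_i\ell_0^4\min\{\sqrt{q/d},\ q^2/d\}\qquad\text{for all }i.
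\]
Since $q\le d\min\{\sqrt{q/d},q^2/d\}$, inequality \eqref{eq:trace} becomes $\tr\Pi\le C\ell_0^4d^2\,T/T_q$.

Suppose that $T$ violates the claimed bound, with $c$ small enough. Then in either case the final $\Pi$ is small with probability at least $0.99$.

\emph{Step 3: a small $\Pi$ does not locate $x^*$.} Split the observations into scalar measurements. For $x\in\X$, stop just before the first measurement that would make $\Pi$ not small or would make $\Pi[x]>\beta$. This is decided by the past, because the next value of $\Pi$ does not depend on the next outcome. Let $E_x$ be the event that one of the following occurs:
\begin{itemize}
\item the run is stopped, and the next $\Pi$ would still be small;
\item the run is never stopped, and its output is $x$.
\end{itemize}

Under $\Pb_0$, let $\Pi^\circ$ be the last small operator of the unstopped run. It does not depend on $x$. The event $E_x$ implies that $\Pi^\circ[x]>\beta$ or that the output is $x$. By Lemma~\ref{lem:code},
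\[
\frac1{|\X|}\sum_x\Pb_0(E_x)\le2e^{-\beta d/40}+\frac1{|\X|}\le e^{-\beta d/50}.
\]

Rescale the Gaussian vector to have identity covariance, and orthonormalize the measurements successively as $\chi_1,\chi_2,\dots$. Then $\Pi$ is the $S$-block of the projection $\sum_s\chi_s\chi_s^\top$. Passing from $\Pb_0$ to $\Pb_x$ shifts the mean by a vector $m_x$, whose only nonzero block is $-\frac1{10}\sqrt{d/2}\,xx^\top$. Up to the stopping time,
\[
\sum_s\langle\chi_s,m_x\rangle^2=\frac d{200}\,\Pi[x]\le\frac{\beta d}{200}.
\]
By the chain rule, the law of the stopped observations under $\Pb_x$ has relative entropy at most $\beta d/400$ with respect to their law under $\Pb_0$.

Let $\bar p=|\X|^{-1}\sum_x\Pb_x(E_x)$. Data processing and joint convexity of relative entropy give
\[
\bar p\,\frac{\beta d}{50}\le\frac{\beta d}{400}+\log2.
\]
So $\bar p\le1/5$ for large $d$. If the final $\Pi$ is small and the output is $x^*$, then $E_{x^*}$ occurs. The algorithm thus outputs $x^*$ with probability at most $0.21$, contradicting Step~1.
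\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:table}}
\begin{proof}
The upper bounds were proved above. Theorem~\ref{thm:lower}(a) gives the lower bound for strategic querying of balanced users. Three lower bounds remain.

\emph{Strategic querying, arbitrary users.} Only the term $n$ is missing. Let $\X=\{e_1,e_2\}$. Give every user the matrix $I$, except one random user who has $I+ne_se_s^\top$ with $s$ uniform in $\{1,2\}$. Success requires identifying $s$. With $n/4$ queries, the special user is found with probability at most $1/4$. The success probability is then at most $5/8$.

\emph{Uniform querying, arbitrary users.} Give user $1$ the matrix $nA$ and all others the zero matrix. With probability at least $0.9$, user $1$ is drawn at most $10T/n$ times. This yields a one-user algorithm with budget $10T/n$ and success probability above $1/2$. Theorem~\ref{thm:lower}(a), applied with one user, gives $T\ge cnd$.

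\emph{Uniform querying, balanced users.} If $n\eps^2\le1$, use Theorem~\ref{thm:lower}(a). Otherwise let $q=\lceil2T/n+C\ell_0\rceil$. With probability at least $0.99$, no user is drawn more than $q$ times. Aborting on the complementary event leaves a success probability above $1/2$.

If $q>d$, then $T\ge cnd\ge c\Tu$, because $d\ge C\log(2n)$ with $C$ large. If $q\le d$, Theorem~\ref{thm:lower}(b) gives $T\ge cT_q/\ell_0^4$. When $T\le n\ell_0$, we have $q\le C\ell_0$, so $T=\tilde\Omega(d^2/\eps^2)$, and $d^2/\eps^2\ge\Tu$. When $T>n\ell_0$, we have $q\le CT/n$, and the two terms of \eqref{eq:Tq} give
\[
T^{3/2}=\tilde\Omega\big(d^{3/2}n^{1/2}/\eps^2\big),\qquad T^3=\tilde\Omega\big(d^2n^2/\eps^2\big).
\]
Together these imply $T=\tilde\Omega(\Tu)$.
\end{proof}

\section{Supporting Results}

We use standard bounds on nets, Gaussian matrix norms, scalar tails and concentration on the sphere \cite{V}. We also use the following two published results.

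\begin{lemma}[{From \cite[Theorem~10.8]{HMT}}]\label{lem:hmt}
For $1\le j\le d$, the remainders in \eqref{eq:nys} satisfy
\[
\Pb\big(\norm{R_{i,j}}>C\tr(B_i)/j\big)\le Ce^{-cj}.
\]
\end{lemma}

To match this with the cited theorem, let $O_j$ be the orthogonal projection onto the span of $B_i^{1/2}g_{i,1},\dots,B_i^{1/2}g_{i,j}$. Then $R_{i,j}=B_i^{1/2}(I-O_j)B_i^{1/2}$, so $\norm{R_{i,j}}=\norm{(I-O_j)B_i^{1/2}}^2$. Apply that theorem to $B_i^{1/2}$ with target rank $\lfloor j/2\rfloor$ and deviation parameters $e$ and $\sqrt j$. Then use that the $s$th largest eigenvalue of $B_i$ is at most $\tr(B_i)/s$.

\begin{lemma}[{From \cite[Theorem~I]{Tropp}}]\label{lem:tropp}
Independent symmetric random $d\times d$ matrices $Y_s$ satisfy
\[
\E\Big\lVert\sum_s(Y_s-\E Y_s)\Big\rVert^2\le C\log(2d)\Big\lVert\sum_s\E Y_s^2\Big\rVert+C\log^2(2d)\,\E\max_s\norm{Y_s}^2.
\]
In particular, suppose $0\preceq Y_s\preceq c\eps^2\ell^{-2}I$ and $\sum_s\E Y_s\preceq I$. By Markov's inequality, the sum is then within $\eps/40$ of its mean, except with probability $1/(100\ell)$.
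\end{lemma}

\end{document}
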